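# POLYNOMIAL-TIME DECOMPOSITION OF SMOOTHED REAL SYMMETRIC TENSORS OF FIXED DIMENSION ALMOST UP TO THE GENERIC RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the recovery of $s$ vectors $v_j\in\mathbb R^{n+1}$ from the $M=\binom{m+n}{n}$ distinct entries of the tensor $\sum_j\pm v_j^{\otimes m}$. This is the multivariate, off-the-grid form of Reed-Solomon syndrome decoding. Recovery is impossible for $s>M/(n+1)$, while annihilating filters stop at about $M/2^n$. For fixed $n$ and $\varepsilon>0$ we give a deterministic polynomial-time algorithm for
$$s\le(1-\varepsilon)\,M/(n+1).$$
It succeeds with probability $1-o(1)$, as $m\to\infty$, if the vectors are independent and have unknown densities bounded by $m^{1/(n+3)}$ on the unit ball. The same holds for worst-case vectors of norm at most one after a Gaussian perturbation of size between $m^{-1/(n+2)^2}$ and $1$. For $n\ge4$ the ranks reached exceed the cactus barrier. The algorithm tolerates measurement errors of size $m^{-O(m)}$, which is optimal in this model up to the constant in the exponent.

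***Index Terms*—** Waring decomposition, Prony's method, smoothed analysis, decoding algorithms, compressed sensing.

## 1. INTRODUCTION

Take a signal made of $s$ spikes, with locations $t_j$ and amplitudes $c_j$, and measure its moments
$$y_\alpha=\sum_{j=1}^s c_jt_j^\alpha,\qquad |\alpha|\le m. \tag{1}$$
For scalar $t_j$ this is the syndrome of a Reed-Solomon code, and the annihilating filter of Prony and Berlekamp-Massey recovers $s$ spikes from $2s$ moments. Parvaresh and Hassibi [16] used these explicit measurements for spikes on a known grid. They studied how close an efficient decoder can come, for typical signals, to the point where the measurements just outnumber the unknowns, and they reached the Johnson radius. Reed-Solomon list decoding has since been carried to capacity [6, 11]. These decoders need a received word indexed by the grid, so they do not apply when the locations are continuous unknowns.

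Off the grid, the gap reappears in several variables. Let $t_j\in\mathbb R^n$ and $c_j\in\mathbb R$, so that there are $M=\binom{m+n}{n}$ moments. With $v_j=|c_j|^{1/m}(1,t_j)$, they are the entries of
$$T=\sum_{j=1}^s\pm\, v_j^{\otimes m}, \tag{2}$$
and recovery is Waring's decomposition problem. Each term has $n+1$ unknowns, so the weak threshold for $s/M$ is at most $1/(n+1)$. Apart from known exceptions, $\lceil M/(n+1)\rceil$ is the generic complex rank [1], and a generic decomposition with fewer terms is unique [8].

How much of this range can be reached efficiently? The catalecticant method [10], of which the multivariate Prony method [14] is a version, works up to $(2^{-n}+o(1))M$ terms for fixed $n$. Koszul flattenings [15] improve the lower-order terms. The cactus rank of every form is at most $(2^{1-n}+o(1))M$ [3], so no linear rank method can certify a larger rank [7]. Moment matrix extension [5] applies at all ranks, but it solves large polynomial systems. Efficient cases are given in [20], and further algorithms for fixed order and growing dimension in [12]. We know of no published polynomial-time guarantee for fixed $n\ge2$ that improves the constant $2^{-n}$. The gap is $1/4$ against $1/3$ for $n=2$, and $1/1024$ against $1/11$ for $n=10$.

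Which signals should count as typical? We use the smoothed model, introduced for tensors in [4]. An adversary chooses the vectors, and each is then perturbed slightly at random. The vectors may crowd into a small cap or around a subvariety, and the decoder is not told where.

### 1.1. Contributions

We attain the optimal threshold $1/(n+1)$ in polynomial time. Theorem 1 gives this for fixed $n$, large $m$, and independent real vectors in the unit ball with densities at most $m^{1/(n+3)}$. Corollary 1 gives the smoothed form.

The decoder finds the vectors one at a time. A vector that has been found is known only approximately, so it cannot be subtracted. It can be *erased* by test forms that are singular there, at a cost of exactly $n+1$ dimensions. Two facts make this work.

First, the erasures are well conditioned almost up to the generic rank, once each point is given a suitable scale (Lemma 5). This is a quantitative, asymptotic version of the Alexander-Hirschowitz theorem, and a linear program finds the scales. Second, a small perturbation of $|v_j|$ changes $|v_j|^m$ by a very large factor. Hence only a bounded number of the remaining terms compete near the strongest one.

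The proof borrows Cartan's estimate for polynomials, the scaling of Barthe [2] and Forster [9], and an argument modeled on Rump's [19] that relates a Perron root to the distance from singularity. Decoding in order of strength is successive cancellation, as in [13].

We do not cover complex vectors, vectors of exactly equal length, arbitrarily small perturbations, or every Zariski-generic input. The result is asymptotic, and we make no claim of practical speed.

## 2. THE MEASUREMENT MATRIX

Let $\mathcal F_k$ be the space of real forms of degree $k$ in $X=(X_0,\dots,X_n)$. Bold letters denote vectors of polynomials, $|\cdot|$ is the Euclidean norm, and $\mathrm{ev}_v(f)=f(v)$. A form is *singular* at $v$ if it vanishes there together with its gradient.

**Definition 1** *The measurements of vectors $v_j$ with signs $a_j\in\{\pm1\}$ are $y_\alpha=\sum_ja_jv_j^\alpha$, $|\alpha|=m$. Equivalently, we are given the functional $T=\sum_ja_j\mathrm{ev}_{v_j}$ on $\mathcal F_m$.*

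Recovery is always up to order and up to the change $(a,v)\mapsto((-1)^ma,-v)$.

**Lemma 1** *If $(n+1)s>M$ and $(v_1,\dots,v_s)$ has a density, then no measurable decoder recovers it with positive probability.*

*Proof.* Fix the signs. Off a null set the measurement map has locally constant rank, smaller than $(n+1)s$, so its level sets are manifolds of positive dimension. A decoder is correct at finitely many points of each level set. Apply Fubini's theorem in local coordinates. ∎

From now on $n\ge1$ and $0<\varepsilon<1$ are fixed, $m$ is large, and we assume:

**(A)** *$s\le(1-\varepsilon)M/(n+1)$, and the $v_j$ are independent random vectors in the unit ball, each with density at most $m^{1/(n+3)}$.*

We normalize the first coordinate of each $v_j$ to be positive. The densities are then at most $D=2m^{1/(n+3)}$. Constants may depend on $n$ and $\varepsilon$, but the exponents in $m^{O(1)}$ and $m^{O(m)}$ depend only on $n$. "With high probability" means with probability $1-o(1)$, uniformly under (A).

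Let $m_1$ be the largest integer at most $(1-\frac{\varepsilon}{4n})m$ with the parity of $m$, and put
$$M_1=\dim\mathcal F_{m_1},\quad k=\Big\lfloor\frac{\varepsilon m}{16n}\Big\rfloor,\quad q=m_1+2k+4,\quad H=D\log^2m .$$
Then $(n+1)s\le(1-\varepsilon/2)M_1$.

The quantity $d(u,v)=|\sin\angle(u,v)|$ is a metric on lines. The quadratic form
$$p_z(X)=|X|^2-\langle X,z\rangle^2/|z|^2=|X|^2d(X,z)^2$$
is singular at $z$. Except with probability $O(sDm^{-2n-2}+s^2Dm^{-4n})=o(1)$,
$$|v_j|\ge m^{-2},\qquad d(v_i,v_j)\ge m^{-4}\quad(i\ne j). \tag{3}$$

Write $[\mathbf f]_{v,\rho}$ for the maximum of $|\mathbf f|$ on the complex polydisc with center $v$ and radius $\rho$. We call $\mathbf f$ *$\kappa$-flat at $v$* if $0<[\mathbf f]_{v,1/\kappa}\le\kappa|\mathbf f(v)|$.

**Lemma 2** *Let $v=(v_1,\dots,v_N)$ have independent blocks in $\mathbb R^{n+1}$, each with density at most $D'$ times the uniform density on a cube of side $\rho$. Let $\mathbf f\ne0$ have degree at most $m$ in each variable. For $0<t\le1/2$,*
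$$\mathbb E\log\frac{[\mathbf f]_{v,t\rho}}{|\mathbf f(v)|}\le CND'mt\log(1/t).$$
*In particular, if $N,D'\le m^{O(1)}$, then $[\mathbf f]_{v,\rho/m^{O(1)}}\le2|\mathbf f(v)|$, with failure probability below any prescribed inverse power of $m$.*

*Proof.* Rescale so that $\rho=1$, and enlarge the point to the polydisc one coordinate at a time. With the other coordinates fixed, the increment of the logarithm is $\max_{|z|\le t}u(x+z)-u(x)\ge0$. Here $u$ is subharmonic on $\mathbb C$, satisfies $u(z)\le m\log^+|z|+O(1)$, and is almost surely not identically $-\infty$.

Such a function has a Riesz measure $\lambda$ of mass at most $m$, and $u(z)-u(x)=\int\log|\frac{z-\zeta}{x-\zeta}|\,d\lambda(\zeta)$ [17, Ch. 4]. The increment is therefore at most $\int\log(1+t/|x-\zeta|)\,d\lambda(\zeta)$. Its integral over a unit interval of $x$ is at most $Cmt\log(1/t)$. Bound the density of the relevant block by $D'$ and sum the increments. The last claim is Markov's inequality. ∎

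**Definition 2** *A vector of forms $\mathbf h=(h_j)_{j\in G}$ $\kappa$-isolates the index set $G$ if $h_j$ is singular at $v_i$ for all distinct $i,j\in G$, and $\mathbf h$ is $\kappa$-flat at each $v_i$, $i\in G$.*

The values $|h_i(v_i)|=|\mathbf h(v_i)|$ are nonzero, but they may differ by exponential factors. We will isolate all the points by treating a small set and a large set separately.

**Lemma 3** *Let $1\le|U|\le\min(s,\dim\mathcal F_k)$, and let $(v_i)_{i\in U}$ be as in Lemma 2, with $D'\le m^{O(1)}$ and $\rho\le1$. With high probability there is a vector $\mathbf l=(l_j)_{j\in U}$ of forms of degree $k$, with $l_j(v_i)=0$ for $i\ne j$, that is $(m^{O(1)}/\rho)$-flat at each $v_i$.*

*Proof.* Let $V$ be spanned by $|U|$ fixed monomials of degree $k$. The determinant of their values at the $v_i$ is a nonzero polynomial. By Lemma 2 and the Schwarz lemma, with high probability it has no zero in a polydisc of radius $\rho_1=\rho/m^{O(1)}$ about $(v_i)$. Thus no nonzero $f\in V$ has a zero in every one of the polydiscs of radius $\rho_1$ about the $v_i$.

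Let $f_j\in V$ satisfy $f_j(v_i)=\delta_{ij}$. Put $\mathcal M_{ij}=[f_j]_{v_i,\rho_1/m}$. Let $\lambda$ be the spectral radius of $\mathcal M$, and let $\omega\ge0$ be a corresponding eigenvector. We claim that $\lambda\le6s^2$.

Suppose not, and take $f=\sum_j\zeta_j\omega_jf_j$ with independent $\zeta_j$ uniform on $[-1,1]$. If $\omega_i>0$, some term $\omega_jf_j$ has modulus at least $\lambda\omega_i/s$ at a point of the $i$-th small polydisc. Conditioning on the other coefficients shows that
$$[f]_{v_i,\rho_1/m}\ge\lambda\omega_i/(2s^2)>3|f(v_i)|$$
with probability at least $1-1/(2s)$. So some nonzero $f$ satisfies this for all such $i$.

A polynomial of degree at most $m$ with no zero within radius $\rho_1$ grows by at most $(1+1/m)^m<3$ within radius $\rho_1/m$, as one sees by factoring it on lines. Hence $f$ has a zero within $\rho_1$ of each $v_i$ with $\omega_i>0$. It vanishes at the other $v_i$. This contradiction proves the claim.

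The vector $\omega'=(7s^2I-\mathcal M)^{-1}\mathbf 1$ is therefore positive and satisfies $\mathcal M\omega'\le7s^2\omega'$. Take $l_j=\omega'_jf_j$. ∎

**Lemma 4** *Fix $\gamma>0$. There is $\kappa_1=e^{O(H)}$, with a constant depending also on $\gamma$, such that with high probability some set $G$ of size at least $s-3\gamma M$ has the following property. If every coordinate of every $v_j$ is moved by at most $1/\kappa_1$, then $G$ is $\kappa_1$-isolated, for the moved points, by forms of degree $m_1+1$.*

*Proof. A balanced norm.* Fix a $1/m$-net of the unit sphere with $O(m^n)$ points. Let $\xi_j$ be the net point nearest to $x_j=v_j/|v_j|$, and let $N_\xi$ count the $j$ with $\xi_j=\xi$. Let $\Gamma_\xi(f)$ be the mean of $|f|^2$ over the complex polydisc with center $\xi$ and radius $3/m$. This is a positive definite quadratic form.

Put $\beta=M_1/s$. Over positive weights on the occupied net points, minimize
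$$\log\det{}_{\mathcal F_{m_1}}\Big(\sum_\xi N_\xi w_\xi\Gamma_\xi\Big)-\beta\sum_\xi N_\xi\log w_\xi .$$
This function is invariant under scaling of $w$. It is bounded below by a constant plus $\beta\sum N_\xi\log(\max w/w_\xi)$, so a minimizer exists. Write $w_j=w_{\xi_j}$ and define, for forms of any degree,
$$\|f\|^2=\sum_jw_j\Gamma_{\xi_j}(f).$$
This norm depends only on the counts $N_\xi$. The mean value inequality gives
$$\sqrt{w_j}\,[f]_{x_j,1/m}\le C\|f\|. \tag{4}$$

For a subspace $W\subset\mathcal F_{m_1}$, let $\mathbf e_W$ be an orthonormal basis and put $\lambda_j(W)=w_j\Gamma_{\xi_j}(\mathbf e_W)$. These numbers are additive over orthogonal sums, and $\sum_j\lambda_j(W)=\dim W$. Stationarity of the minimizer says that $\lambda_j(\mathcal F_{m_1})=\beta$ for every $j$.

*An order of the points.* Let $W(I)\subset\mathcal F_{m_1}$ consist of the forms singular at all $x_i$, $i\in I$. By Euler's identity its codimension is at most $(n+1)|I|$. Hence
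$$\sum_{j\in I}\lambda_j(W(I))\ge(\beta-n-1)|I|\ge\varepsilon\beta|I|/2 .$$
Each term is at most $\beta$. So the set $Y(I)=\{j\in I:\lambda_j(W(I))\ge\varepsilon\beta/4\}$ has at least $\varepsilon|I|/4$ elements.

Start with $I=\{1,\dots,s\}$ and repeatedly remove the batch $Y(I)$. After a constant number $t_0$ of steps at most $\gamma M$ indices remain, and we discard them. List the batches in reverse order of removal, each in increasing order of index. Let $W_j$ consist of the forms in $\mathcal F_{m_1}$ singular at all predecessors of $j$. If $j\in Y(I)$, its predecessors lie in $I$. Therefore
$$\lambda_j(W_j)\ge\varepsilon\beta/4. \tag{5}$$

Call $j$ *steep* if $[\mathbf e_{W_j}]_{x_j,4/m}>e^H|\mathbf e_{W_j}(x_j)|$. Suppose first that the counts defining the norm, and the batches, are prescribed in advance. Reveal the vectors in the listed order. By homogeneity and $|v_j|\le1$, steepness implies the same inequality at $v_j$. By Lemma 2 its conditional probability is $O(D\log m/H)=O(1/\log m)$.

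The probability of at least $\gamma M$ steep indices is thus at most $2^s(C/\log m)^{\gamma M}$. There are at most $2^{s+O(m^n)}(t_0+1)^s=e^{O(M)}$ prescriptions. By a union bound, with high probability the actual list has fewer than $\gamma M$ steep indices. Let $G_0$ consist of its other indices.

*A well-conditioned subset.* Attach to $j$ the $n+1$ functionals $g\mapsto\sqrt{w_j}\,\partial_ig(x_j)$ on $\mathcal F_{m_1+1}$. By (4) and Cauchy's estimates, they have norm $O(m)$. Let $\operatorname{vol}(G)$ be the volume spanned by the functionals attached to $G$, with $\operatorname{vol}(\emptyset)=1$.

For $j\in G_0$, (5) gives a unit form $f\in W_j$ with $\sqrt{w_j}|f(x_j)|\ge e^{-H}\sqrt\varepsilon/2$. The forms $X_0f,\dots,X_nf$ have norm at most $2$ and are singular at the predecessors of $j$. Their Jacobian determinant at $x_j$ is
$$\det\big(f(x_j)I+x_j\nabla f(x_j)^{\mathsf T}\big)=(m_1+1)f(x_j)^{n+1}.$$
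So the functionals of $j$, projected orthogonally to those of its predecessors, span a volume at least $e^{-O(H)}$. Consequently, for some constant $C_1$,
$$\operatorname{vol}(G_0)\ge e^{-C_1HM},\qquad\operatorname{vol}(G)\le e^{C_1HM}\ \text{ for all }G.$$

Put $\Lambda=e^{2C_1H/\gamma}$ and choose $G\subset G_0$ to maximize $\Lambda^{|G|}\operatorname{vol}(G)$. Comparison with $G_0$ gives $|G|\ge|G_0|-\gamma M$. Comparison with $G\setminus\{j\}$ gives $\operatorname{vol}(G)/\operatorname{vol}(G\setminus\{j\})\ge1/\Lambda$. Each functional of $G$ is therefore at distance at least $e^{-O(H)}$ from the span of the others. Thus the map
$$g\mapsto\big(\sqrt{w_i}\,\nabla g(x_i)\big)_{i\in G}$$
has a right inverse of norm at most $R=e^{O(H)}$.

Take $\kappa_1=m^{C}R$ with $C$ large. By (3) and (4), the permitted moves change this map by at most $1/(2R)$, so a right inverse of norm at most $2R$ remains. For the moved points, let $h_j$ be the image of $(\delta_{ij}x_j)_{i\in G}$ under it. Then $h_j$ is singular at the other points of $G$, and $\sqrt{w_j}h_j(x_j)=1/(m_1+1)$. Flatness follows from (4), (3) and homogeneity. ∎

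**Lemma 5** *With high probability, $\{1,\dots,s\}$ is $\kappa$-isolated by forms of degree $q-1$, where $\kappa=e^{O(H)}$.*

*Proof.* Fix $\gamma$ so small that $3\gamma M\le\dim\mathcal F_k$. Partition space into cubes of side $\rho=1/\kappa_1$, and condition on the cube containing each $v_j$.

With high probability two things hold. Each of these cubes had probability at least $\rho^{n+1}/M^2$, and their product contains a configuration with the property of Lemma 4. Choose one such configuration as a function of the cubes. Let $G$ be its set, and let $U$ be the complement of $G$. Conditionally, $G$ and $U$ are fixed, and the vectors are independent with densities at most $DM^2$ times uniform.

Lemma 4 gives an isolating vector $\mathbf h$ for $G$ that depends only on $(v_j)_{j\in G}$. Lemma 3 gives a vector $\mathbf l$ for $U$ that depends only on $(v_j)_{j\in U}$. By independence and Lemma 2, with high probability each is also $e^{O(H)}$-flat at all points of the other set.

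For $j\in G$, choose $u\in U$ maximizing $|l_u(v_j)|$ and put $\tilde h_j=h_jl_u^2p_{v_u}$. For $u\in U$, choose $j\in G$ maximizing $|h_j(v_u)|$ and put $\tilde h_u=h_jl_u^2p_{v_j}$. Each of these forms has degree $q-1$ and is singular at every point but its own. By (3),
$$|\tilde h_i(v_i)|\ge m^{-O(1)}|\mathbf h(v_i)|\,|\mathbf l(v_i)|^2 .$$
On a polydisc of radius $e^{-O(H)}$ about $v_i$, all the new forms are bounded by $e^{O(H)}|\mathbf h(v_i)||\mathbf l(v_i)|^2$. This proves flatness.

If $U$ or $G$ is empty, multiply the $h_j$ or the $l_u^2$ by a power of $X_0$, which is flat at all the points by Lemma 2. ∎

## 3. RECOVERY FROM THE MEASUREMENTS

For each vector found so far, the decoder stores only its sign and a small cube containing it. In one round it erases these vectors, looks at the others through narrow windows, and records the strongest.

**Notations and definitions.** Put
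$$\eta=2^{-\lceil D\log^3m\rceil},\quad\theta=\eta^2,\quad L=\lceil D\log^4m\rceil,\quad F=\Big\lfloor\frac{\varepsilon m}{20nL}\Big\rfloor,\quad r=2n(n+3)+1 .$$
Let $B_j$ be the cube of the grid $\theta\mathbb Z^{n+1}$ that contains $v_j$, and let $z_j$ be its center. Let $S$ index the vectors already found.

*The erasure program.* Its unknowns are numbers $\omega_j\ge1$ and vectors $\mathbf g_j\in\mathcal F_q^{n+1}$, for $j\in S$. Let $\mathbf g_j'$ be the Jacobian matrix. For all $i,j\in S$, every entry $\phi$ of $\mathbf g_j'-\delta_{ij}\omega_iI$ must satisfy
$$\sum_\alpha\theta^{|\alpha|}\,|\partial^\alpha\phi(z_i)|/\alpha!\ \le\ \eta\,\omega_i. \tag{6}$$
In particular $|\phi|\le\eta\omega_i$ on $B_i$. This is a rational linear program of polynomial size, which we solve by a fixed deterministic method. Put
$$\mathbf f=(p_{z_j}\mathbf g_j)_{j\in S},\qquad A(v)=|v|^{m-q-2}\,|\mathbf f(v)| .$$
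We call $A(v)$ the *strength* of $v$. If $S$ is empty or the program is infeasible, put $\mathbf f=X_0^{q+2}$.

*Windows.* For a unit vector $\xi$, let $P=P_\xi$ be the form of even degree $m-q-4r-2$ whose value at a unit vector at angle $\vartheta$ from $\xi$ is
$$\Big(\frac14+\frac34\Big(\frac{\sin F\vartheta}{F\sin\vartheta}\Big)^2\Big)^L .$$
It exists because this expression is an even polynomial in $\cos\vartheta$ of degree at most $2FL\le m-q-4r-2$. On the sphere, $4^{-L}\le P\le1$, and $P(x)\le2^{-L}$ when $d(x,\xi)\ge2/F$. The base of the power lies in $[1/4,1]$. So, by Bernstein's inequality, the first two derivatives of $\log P$ are at most $m^{O(1)}$ on $m^{-3}\le|v|\le2$. Put
$$\tilde P=|X|^{4r+2}P,\qquad\Omega_j=\omega_j\tilde P(z_j),\qquad K_j=I+\tfrac1q\,z_j\nabla\log\tilde P(z_j)^{\mathsf T}.$$
Euler's identity gives $\det K_j=m/q$, so $\|K_j^{-1}\|\le m^{O(1)}$.

*Local fits.* For a functional $R$ on $\mathcal F_m$, let
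$$E(R)=\max_Q|R(PQ\mathbf f)|,$$
where $Q$ runs over the monomials of degree $4r$. A functional is *admissible* if it is a sum of at most $r$ terms $a\,\mathrm{ev}_u$, where $a=\pm1$, $m^{-2}\le|u|\le1$, $d(u,u')\ge m^{-4}$ for distinct terms, and $d(u,z_j)\ge m^{-5}$ for $j\in S$. The *weight* of a term is
$$\mathbf c(a,u)=a|u|^{4r}P(u)\mathbf f(u),\qquad|\mathbf c(a,u)|=P(u/|u|)A(u).$$

---

**Algorithm 1** Successive erasure decoding

**Input:** The measurements $T$, the number $s$, and an accuracy $b$.
**Output:** Pairs $(a_j,\hat v_j)$ or **FAIL**.

1. **Parameters:** Set $S=\emptyset$. Fix a rational $m^{-3n-4}$-net of the unit sphere, of polynomial size.
2. Do Steps 1–3 a total of $s$ times.
   - **Step 1:** Solve (6) and form $\mathbf f$.
   - **Step 2:** For each net point $\xi$, start from $\hat v_j=z_j$, $j\in S$. With $\hat T=\sum_{j\in S}a_j\mathrm{ev}_{\hat v_j}$, do the following $m^2$ times, and keep the last $\hat\nu$.
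     - (a) Choose an admissible $\hat\nu$ that minimizes $E(T-\hat T-\hat\nu)$.
     - (b) Simultaneously replace each $\hat v_j$ by the point of $B_j$ nearest to
     $$\hat v_j+a_j(\Omega_jK_j)^{-1}(T-\hat T-\hat\nu)(\tilde P\mathbf g_j).$$
   - **Step 3:** Among the terms of all the kept fits, take one with the largest $|\mathbf c|$. Normalize its first coordinate to be positive, and add its sign and grid cube to $S$.
3. **Step 4:** Solve (6) and fix any window. Starting from $\hat v_j=z_j$, do (b) $m^2+b$ times with $\hat\nu=0$.
4. **return** the pairs $(a_j,\hat v_j)$, or **FAIL** if a program was infeasible or Step 3 had no term to take.

---

## 4. ANALYSIS OF THE ALGORITHM

We show in turn that the erasure program is feasible, that few terms compete in any window, and that each round finds the strongest remaining term. We assume (3) and the conclusion of Lemma 5. We also assume that each $v_j$ is at distance more than $\theta^2$ from the boundary of $B_j$, which fails with probability $O(sD\theta)$.

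**Lemma 6** *The program* (6) *is feasible for every $S$.*

*Proof.* Take $\mathbf h$ from Lemma 5. After changing signs and applying a common scaling, $\omega_j=h_j(v_j)\ge1$. The matrix $J_j=I+v_j\nabla h_j(v_j)^{\mathsf T}/\omega_j$ has determinant $q$ and norm at most $\kappa^{O(1)}$. Put $\mathbf g_j=h_jJ_j^{-1}X$. Then $\mathbf g_j'(v_i)=\delta_{ij}\omega_iI$ and $[\mathbf g_j]_{v_i,1/\kappa}\le\kappa^{O(1)}\omega_i$. By Cauchy's estimates the left side of (6) is at most $\kappa^{O(1)}\theta\omega_i\le\eta\omega_i$. ∎

Define the *ideal process* as follows. It starts with $S=\emptyset$, computes $\mathbf f$ from the ordered list of cubes, adds the index $u\notin S$ with the largest $A(v_u)$, and repeats. Ties are broken by index.

**Lemma 7** *With high probability the following hold in every round of the ideal process, for the vectors outside $S$.*

(i) *$\mathbf f$ is $m^{O(1)}$-flat at each of them.*

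(ii) *The logarithms of any two strengths differ by more than $m^{-3n-1}$.*

(iii) *No $r+1$ of them have all mutual distances $d$ at most $4/F$ and all strengths within a factor $2^L$.*

*Proof.* Fix a round and a set $J$ of at most $r+1$ indices. If no index of $J$ has been chosen before this round, the process has made the same choices as the process run without $J$. It therefore suffices to bound each bad event for the vector $\mathbf f$ of the latter process. That vector is nonzero and independent of $(v_j)_{j\in J}$.

Part (i) now follows from Lemma 2 and a union bound over $s^2$ choices.

Along a ray, $\log A(v)$ equals $m\log|v|$ plus a constant. Use polar coordinates. The probability that $v_j$ lies within $d$-distance $\varrho$ of a given line, and that $\log A(v_j)$ lies in a given interval of length $\lambda$, is at most $CD\varrho^n\lambda/m$.

Condition on one vector of $J$. Part (ii) then fails with probability $O(s^3Dm^{-3n-2})=o(1)$. Part (iii) fails with probability at most
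$$s^{r+2}\big(CDF^{-n}L/m\big)^r\le m^{2n}\big(C'DL^{n+1}/m\big)^r=m^{2n-r/(n+3)+o(1)}=o(1).\qquad∎$$

Assume these conclusions, and consider a round that starts with the correct cubes and signs of the ideal process. Put $A_*=\max_{u\notin S}A(v_u)$. Let $Z$ be the largest modulus of a coefficient of the $\mathbf g_j$, with $Z=1$ if $S$ is empty. Then
$$\theta^{O(m)}Z\le\Omega_j\le m^{O(m)}Z,\qquad A_*\ge m^{-O(m)}Z. \tag{7}$$
Indeed, (6) bounds every Taylor coefficient of every $\mathbf g_i'$ at $z_j$ by $2\theta^{-q}\omega_j$, and it gives $\omega_j\le2\|\mathbf g_j'(z_j)\|$. This proves the first two inequalities. For the last, (3) and Lemma 7(i) bound all the $\mathbf g_j$ by $m^{O(1)}|\mathbf f(v_u)|$ on a polydisc of radius $m^{-O(1)}$ about $v_u$. Cauchy's estimates then give $Z\le m^{O(m)}|\mathbf f(v_u)|$. If $S$ is empty, apply them to $\mathbf f$ itself.

Fix a window and write $T=T_S+\nu+T'$. Here $T_S$ consists of the terms in $S$, and $\nu$ consists of the other terms with $|\mathbf c|>2^{-L}A_*$. The terms of $\nu$ lie within $d$-distance $2/F$ of $\xi$ and have strengths in $(2^{-L}A_*,A_*]$. By Lemma 7(iii) and (3), $\nu$ is admissible.

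**Lemma 8** *The fit kept in Step 2 satisfies $E(\hat\nu-\nu)\le m^{O(1)}2^{-L}A_*$.*

*Proof.* Put $e=\max_{j\in S}\Omega_j|\hat v_j-v_j|$, with $e=0$ if $S$ is empty. We estimate the three parts of $T$.

*Weak terms.* Their weights are at most $2^{-L}A_*$, and $p_{z_j}(v_u)\ge m^{-10}|v_u|^2$. Hence
$$E(T'),\ |T'(\tilde P\mathbf g_j)|\le m^{O(1)}2^{-L}A_*. \tag{8}$$

*Erased terms.* On $B_i$, (6) and Euler's identity give
$$\mathbf g_j'=\omega_i(\delta_{ij}I+O(\eta)),\qquad\mathbf g_j=\omega_i(\delta_{ij}z_i/q+O(\eta)).$$
Also $p_{z_i}$ and its gradient are $O(\theta)$ there. By the product rule and the bounds on $\log P$, the Jacobian of $\tilde P\mathbf g_j$ on $B_i$ is $\Omega_i(\delta_{ij}K_i+O(m^{O(1)}\eta))$. Likewise the Jacobian of $PQ\mathbf f$ is $O(m^{O(1)}\eta\,\Omega_i)$. Integrating from $\hat v_i$ to $v_i$ and summing over $i$ gives
$$E(T_S-\hat T)\le m^{O(1)}\eta e,\qquad\big|(T_S-\hat T)(\tilde P\mathbf g_j)-a_j\Omega_jK_j(v_j-\hat v_j)\big|\le m^{O(1)}\eta e. \tag{9}$$

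*Strong terms.* Since $\nu$ is a candidate in (a), (8) and (9) imply
$$E(\hat\nu-\nu)\le2E(T-\hat T-\nu)\le m^{O(1)}(\eta e+2^{-L}A_*). \tag{10}$$
We transfer this bound to $\tilde P\mathbf g_j$. Let $u_1,u_2,\dots$ be the at most $2r$ vectors of $\nu$ and $\hat\nu$, and put $d_i=d(u_i,z_j)^2\ge m^{-10}$. The polynomial
$$\psi(t)=\Big(1-\prod_i(1-t/d_i)\Big)\Big/t$$
satisfies $\psi(d_i)=1/d_i$. So $\tilde Q=|X|^{4r}\psi(p_{z_j}/|X|^2)$ is a form of degree $4r$, with coefficients at most $m^{O(1)}$, and $P\tilde Qp_{z_j}=\tilde P$ at every $u_i$. Hence
$$|(\nu-\hat\nu)(\tilde P\mathbf g_j)|\le m^{O(1)}E(\hat\nu-\nu). \tag{11}$$

Projection onto $B_j$ does not increase the distance to $v_j$. By (8)–(11), the error after (b) is therefore
$$e^+\le m^{O(1)}(\eta e+2^{-L}A_*)\le e/2+m^{O(1)}2^{-L}A_* .$$
By (7), $m^2-1$ iterations bring $e$ below $m^{O(1)}2^{-L}A_*$. Now apply (10). ∎

**Lemma 9** *Step 3 records the sign and cube of the vector chosen by the ideal process.*

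*Proof.* Put $\tau_0=2^{-L/2}$. For any form $Q$ of degree $4r$, a term $a\,\mathrm{ev}_u$ takes the value $\mathbf c(a,u)\,Q(u/|u|)$ on $PQ\mathbf f$.

Take a term $(a,u)$ of one of $\nu,\hat\nu$, with $|\mathbf c(a,u)|\ge A_*/2$. Let $Q$ be the product of the forms $p_{u'}$ over all other terms of both functionals, padded with a power of $|X|^2$. By Lemma 8,
$$\prod_{u'}d(u,u')^2\le m^{O(1)}\tau_0^2 .$$
Each functional is $m^{-4}$-separated. So at most one $u'$ is at distance less than $m^{-4}/2$ from $u$, and it belongs to the other functional. Thus there is a partner $(a',u')$ with $d(u,u')\le m^{O(1)}\tau_0$. Testing again, without the factor $p_{u'}$, gives
$$|\mathbf c(a,u)-\mathbf c(a',u')|\le m^{O(1)}\tau_0A_*. \tag{12}$$

Let $(a_*,v_*)$ be the strongest remaining term. For the net point nearest to its direction, Bernstein's inequality gives $P(v_*/|v_*|)\ge1-m^{-3n-2}$. By (12), some fitted term has weight at least $(1-2m^{-3n-2})A_*$. So the term $(a,u)$ selected in Step 3 has a true partner of strength at least $(1-3m^{-3n-2})A_*$. By Lemma 7(ii), this partner is $(a_*,v_*)$.

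Choose the representative of $(a,u)$ whose direction is close to that of $v_*$. By Lemma 7(i) and the bounds on $\log P$, the values of $P\mathbf f$ at the two unit vectors agree up to a relative error $m^{O(1)}\tau_0$. The weight is homogeneous of degree $m$, so (12) gives
$$a|u|^m=a_*|v_*|^m\big(1+O(m^{O(1)}\tau_0)\big).$$
Therefore $a=a_*$ and $|u-v_*|\le m^{O(1)}\tau_0<\theta^2$. So $u$ lies in the same cube as $v_*$. In particular it is the representative with positive first coordinate. ∎

**Theorem 1** *Fix $n\ge1$ and $0<\varepsilon<1$. Let*
$$s\le(1-\varepsilon)\frac1{n+1}\binom{m+n}{n},$$
*and let $v_1,\dots,v_s$ be independent random vectors in the unit ball of $\mathbb R^{n+1}$, each with density at most $m^{1/(n+3)}$. The densities may differ and need not be known. With probability $1-o(1)$ as $m\to\infty$, the following holds for all signs $a_j$ and all $b$. Given $s$ and the entries of $\sum_ja_jv_j^{\otimes m}$ to $O(b+m^2)$ bits, Algorithm 1 returns every term $(a_j,v_j)$, with $v_j$ accurate to $2^{-b}$. It is deterministic and takes time polynomial in $M$ and $b$, with a degree that depends only on $n$.*

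*Proof.* By Lemmas 6 and 9 and induction, the algorithm follows the ideal process and finds all cubes and signs. In Step 4 we have $T=T_S$, so (9) shows that each iteration halves $e$. Since $m\log(1/\theta)=o(m^2)$, (7) shows that $m^2+b$ iterations give accuracy $2^{-b}$.

There are polynomially many rounds, windows and iterations. Step 1 is linear programming. Step 2(a) is a compact semialgebraic minimization in at most $r(n+1)+1$ variables, for each of a bounded number of sign patterns. Its polynomials have degree $O(m)$, and their number and bit length are polynomial. For a fixed number of variables, a minimizer can be approximated to polynomially many bits in polynomial time [18].

All test forms have coefficients at most $m^{O(m)}Z$. So rounding the data and the iterates to $O(b+m^2)$ bits adds at most $2^{-b-m^2}Z$ to each of the estimates (8)–(10). By (7) this is negligible. ∎

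**Corollary 1** *Fix $n$ and $\varepsilon$, and let $s$ be as in Theorem 1. Let $\bar v_1,\dots,\bar v_s\in\mathbb R^{n+1}$ be arbitrary vectors of norm at most one. Let $v_j=\bar v_j+\sigma g_j$, with independent standard Gaussian vectors $g_j$ and $m^{-1/(n+2)^2}\le\sigma\le1$. With probability $1-o(1)$, the tensor $\sum_j\pm v_j^{\otimes m}$ is decomposed to accuracy $2^{-b}$ in time polynomial in $M$ and $b$.*

*Proof.* With high probability every $|v_j|$ is at most $\log m$. Conditioning on this preserves independence. After division by $\lceil\log m\rceil$, the densities are $O((\log m/\sigma)^{n+1})$. This is at most $m^{1/(n+3)}$, because $(n+1)(n+3)<(n+2)^2$. Apply Theorem 1 with $b$ increased by $O(\log\log m)$. ∎

**Remark.** By Lemma 1 the constant $1/(n+1)$ cannot be raised. It exceeds the catalecticant constant $2^{-n}$ for every $n\ge2$, and the cactus bound $2^{1-n}$ for every $n\ge4$. For $n=10$, the decoder recovers about 93 times as many terms as the catalecticant method does from the same measurements.

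## 5. ROBUSTNESS TO NOISE

Suppose now that each measurement $y_\alpha$ is corrupted by an arbitrary error of size at most $\tau$.

**Theorem 2** *There is a constant $C_n$, depending only on $n$, with the following property. Under the assumptions of Theorem 1, and on the same event, let $\tau\le m^{-C_nm}$. Then Algorithm 1 finds every sign and every cube $B_j$, and*
$$|\hat v_j-v_j|\le\min\{\sqrt{n+1}\,\theta,\ 2^{m^2}\tau+2^{-b}\}.$$

*Proof.* The noise adds at most $m^{O(m)}Z\tau$ to the bounds in (8). By (7) this is below $2^{-L}A_*$ when $C_n$ is large, so Lemmas 8 and 9 are unchanged. In Step 4 the recursion becomes $e^+\le e/2+m^{O(m)}Z\tau$. Divide by $\Omega_j\ge\theta^{O(m)}Z$, and recall that $\hat v_j$ stays in $B_j$. ∎

A noise bound of this form is necessary. Assumption (A) allows a vector that is uniform in a ball of radius $O(m^{-1/((n+1)(n+3))})$ about the origin. Such a vector contributes only $m^{-\Omega(m)}$ to each measurement. Errors of that size can remove it entirely, and then no decoder can identify its cube. So $\Theta(m\log m)$ bits per measurement are both necessary and sufficient for locating all the vectors to within $\theta$ in this model.
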